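# Competition Identifies Independent Private Values in First-Price Auctions with Unknown Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We study first-price auctions without a reserve price in which private values are drawn independently from a distribution $F$ that does not vary with the number $n$ of bidders. Each bidder knows his own value and may have any further information about his rivals. We show that bids point identify $F$, for all information structures and equilibria, if and only if the observed auction sizes are unbounded. Winning bids suffice: the $n$-th root of their distribution function converges to $F$.

We then measure what is lost by not knowing the information structure. For regular winning-bid distributions, the sharp bounds on $F$ at an interior point agree, up to $o(1/n)$, with the Haile–Tamer bounds for English auctions. For densities on $[0,1]$ bounded above and away from zero, we obtain two results with exact constants. When all bids are observed at all sizes up to $n$, the worst-case diameter of the identified set is asymptotic to $\log n/n$. When the analyst observes $N$ auctions and chooses their sizes, the minimax uniform estimation error is asymptotic to $\log\log N/(2e\log N)$.

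## 1 Introduction

The empirical literature on first-price auctions recovers values from bids by specifying what bidders know. In the independent private values (IPV) model of Guerre, Perrigne and Vuong (2000), a bidder knows his own value and nothing else. Bidders may also know something about their rivals, however, and the data seldom say what. Syrgkanis, Tamer and Ziani (2017), henceforth STZ, proposed to leave such information unrestricted. They used Bayes-correlated equilibrium to describe the resulting identified sets through linear programs. These programs can be solved for a given data set, but they do not tell us what kind of data would reveal the value distribution, or how much would be needed.

In this paper we answer these questions for symmetric IPV auctions in which the number of bidders varies exogenously. Let $H_n$ be the distribution function of the winning bid with $n$ bidders. We show that
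$$F(z)=\lim_{n\to\infty}H_n(z)^{1/n}\qquad\text{for every } z\ge 0 .$$
This holds for every $F$, every information structure in which bidders know their own values, and every equilibrium. Information may change arbitrarily with $n$. Conversely, no bounded set of sizes identifies the model, even if every bid is observed and nobody bids above his value.

The approach rests on the probability of a low price. A bidder with a high value may lose at a low price, but equilibrium limits the expected number of such losers, conditional on the price being low, by a quantity that does not grow with $n$. A low price therefore requires almost all values to be low. Under independence, this event has probability roughly $F(z)^n$. Information can change that probability by a polynomial factor, which disappears when we take the $n$-th root.

We next determine how much ambiguity remains in finite data.

- **Winning bids at one size** (Theorem 6). Haile and Tamer (2003) bound values in English auctions by placing the price between the two highest values. First-price equilibria can violate their bounds. Nevertheless, for regular $H_n$, those bounds are the sharp ones at interior points up to $o(1/n)$, while their width is of order $\log n/n$.
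- **All bids at all sizes up to $n$** (Theorem 7 and Corollary 8). For densities on $[0,1]$ bounded above and away from zero, the largest distance between observationally equivalent distributions is $(1+o(1))\log n/n$.
- **A sample of $N$ auctions** (Theorem 10). On the same class, the best attainable uniform error is $(1+o(1))\log\log N/(2e\log N)$, even when the analyst chooses auction sizes adaptively.

Assumptions on information are thus unnecessary for identification in this model. They are necessary for polynomial rates of estimation.

The closest work is STZ. Their Section 4.1 states that IPV distributions are point identified at a fixed $n$ when bids have a density. That argument conditions a bidder's beliefs on his bid alone, whereas equilibrium conditions them on his value as well. Theorem 7 gives two value distributions with the same absolutely continuous two-bidder bid distribution, so the existence of a density is not enough.

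Our basic inequality uses the uniform upward deviation of Bergemann, Brooks and Morris (2017), who also noted that their bounds restrict the values consistent with winning bids. For values in $\{0,1\}$, inequality (3) below is essentially a bound from Bergemann, Brooks and Morris (2021). Our contributions are its use for identification, the finer analysis in Theorem 6, and the matching constructions and minimax results.

Exogenous variation in competition is a familiar instrument; see Haile, Hong and Shum (2003) and Guerre, Perrigne and Vuong (2009). Aradillas-López, Gandhi and Quint (2013) use unbounded variation in ascending auctions, and Menzel and Morganti (2013) study the statistical cost of inverting order statistics. Zhang (2026) finds a $\log n/n$ rate for a different quantity, the gap between two common value revenue guarantees.

Section 2 sets out the model. Section 3 proves point identification, and Section 4 studies identified sets when sizes are bounded. Section 5 treats inference. Section 6 extends identification to some models with correlated and common values, and Section 7 concludes. The Appendix contains the proof of Theorem 7.

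## 2 Bayes-Correlated Equilibria and the Inference Question

There are $n\ge2$ risk-neutral bidders with private values $v_i\ge0$. They submit bids $b_i\ge0$. The highest bidder wins and pays his bid, with ties broken uniformly. There is no reserve price.

**Definition 1.** A joint distribution of values and bids is a *Bayes-correlated equilibrium* (BCE) if its marginal on values is the prior and, for every $i$ and almost every $(v_i,b_i)$, the bid $b_i$ is a best response for value $v_i$ to the conditional distribution of $b_{-i}$ given $(v_i,b_i)$.

By iterated expectations, a Bayes-Nash equilibrium of any information structure in which bidders know their own values induces a BCE. Conversely, a BCE is an equilibrium outcome when bidder $i$ observes $(v_i,b_i)$. This is the equivalence of Bergemann and Morris (2016). Mixtures of BCE with the same prior are BCE, so information may differ across auctions, as in STZ.

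We write $v_{(1)}\ge v_{(2)}$ for the two highest values, $p$ for the winning bid and $v_W$ for the winner's value. Let
$$H(z)=\Pr[p\le z],\qquad A(z)=\mathbb E(z-p)_+=\int_0^zH(t)\,dt .$$
In the *IPV model*, values are i.i.d. with distribution function $F$, the same for every $n$. Then $\Pr[v_{(2)}\le x]=\varphi_n(F(x))$, where
$$\varphi_n(u)=u^n+nu^{n-1}(1-u)\le nu^{n-1}.$$

Let $\mathcal N$ be the set of observed auction sizes. Two distributions are *observationally equivalent on $\mathcal N$* if, for each $n\in\mathcal N$, they have BCE with the same distribution of bid vectors. We say that $\mathcal N$ *identifies* the model if no two distinct distributions are observationally equivalent on $\mathcal N$.

For the results with exact constants, fix $0<m<1<M$. Let $\mathcal F$ be the class of distributions on $[0,1]$ with a density between $m$ and $M$.

## 3 Private Value Auctions

### 3.1 Bounds from the Winning Bid

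The first two results allow any joint distribution of private values. Let $L_x$ be the number of losing bidders whose values exceed $x$.

**Lemma 1.** *In every BCE, $p\le v_W$ almost surely, and for $0\le z<x$,*
$$\mathbb E[L_x;\,p\le z]\;\le\;\mathbb E\Big[\frac{(z-p)_+}{v_W-z};\,v_W>x\Big]\;\le\;\frac{A(z)}{x-z}.\tag{1}$$

*Proof.* A bid above value that wins with positive probability is worse than a bid of zero. This gives the first claim.

Let $W_i$ be the event that $i$ wins. Condition on a pair $(v_i,b_i)$ with $b_i<z$ and $v_i>x$. Then $W_i\subseteq\{p<z\}$, and a bid of $z$ would win whenever $p<z$. Hence
$$(v_i-z)\big(\Pr[W_i\mid v_i,b_i]+\Pr[W_i^c,\,p<z\mid v_i,b_i]\big)\le(v_i-b_i)\Pr[W_i\mid v_i,b_i],$$
or equivalently
$$\Pr[W_i^c,\,p<z\mid v_i,b_i]\le\frac{z-b_i}{v_i-z}\Pr[W_i\mid v_i,b_i].$$
If $b_i\ge z$, the event $p<z$ cannot occur. Integrating over $v_i>x$ and summing over $i$ gives (1) with $p<z$ in place of $p\le z$. Apply this at $z'\in(z,x)$ and let $z'\downarrow z$. ∎

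**Theorem 2.** *In every BCE, for $0\le z<x$,*
$$\Pr[v_{(1)}\le z]\;\le\;H(z)\;\le\;\Pr[v_{(2)}\le x]+\frac{A(z)}{x-z},\tag{2}$$
$$H(z)\le\Big(\frac{x}{x-z}\Big)^2\Pr[v_{(2)}\le x].\tag{3}$$

*Proof.* We have $p\le v_{(1)}$, and $v_{(2)}>x$ implies $L_x\ge1$. So Lemma 1 gives (2).

Put $\Phi=\Pr[v_{(2)}\le x]$. For almost every $t<x$, (2) gives
$$\frac{d}{dt}\big[(x-t)A(t)\big]=(x-t)H(t)-A(t)\le(x-t)\Phi .$$
Thus $(x-z)A(z)\le\frac12\Phi\,[x^2-(x-z)^2]$. Substituting into (2) yields $H(z)\le\frac12\Phi\,[1+x^2/(x-z)^2]$, which implies (3). ∎

In the IPV model, (2) gives closed-form bounds at every $n$ and every $x>0$:
$$\varphi_n^{-1}\Big(\sup_{0\le z<x}\Big[H(z)-\frac{A(z)}{x-z}\Big]\Big)\;\le\;F(x)\;\le\;H(x)^{1/n}.\tag{4}$$

**Example.** Let the data come from the usual equilibrium with uniform values and no additional information, so that $H(z)=(nz/(n-1))^n$ on its support. The bounds (4) on $F(1/2)$ are approximately $[0.23,0.63]$ for $n=5$, $[0.32,0.56]$ for $n=10$, and $[0.39,0.53]$ for $n=20$.

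### 3.2 Point Identification

We use the following fact several times. For $G,u\in[0,1]$ and $K\ge1$,
$$G^n\le Ku^{n-1}\quad\Longrightarrow\quad G-u\le\frac{1+\log K}{n-1}.\tag{5}$$
Indeed, if $G>0$ then $u\ge G(G/K)^{1/(n-1)}\ge G-G\log(K/G)/(n-1)$, and $G\log(1/G)\le1$.

**Theorem 3.** *In the IPV model, for every $F$ on $[0,\infty)$, every $n\ge2$, every BCE and every $z\ge0$,*
$$F(z)\;\le\;H_n(z)^{1/n}\;\le\;F\Big(z+\frac zn\Big)+\frac{1+3\log(n+1)}{n-1}.\tag{6}$$
*Hence $H_n(z)^{1/n}\to F(z)$ along any sequence of BCE. Winning bids from any unbounded set of sizes identify $F$.*

*Proof.* The left inequality is in (2). For $z>0$, take $x=z+z/n$ in (3). This gives $H_n(z)\le n(n+1)^2F(x)^{n-1}$, and (5) applies. For $z=0$, let $x\downarrow0$ in (3) and use (5) again. The limit follows from right-continuity of $F$. ∎

On the class $\mathcal F$, the shift in the argument of $F$ can be removed.

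**Lemma 4.** *Let $F\in\mathcal F$ and $C_0=2e^{2M/m}$. In every BCE, $F^n\le H\le C_0\,nF^{n-1}$.*

*Proof.* Let $\Gamma=\sup_{z>0}H(z)/F(z)^{n-1}$. It is finite by (3) with $x=2z$, because $F(2z)\le(2M/m)F(z)$.

Put $\gamma=2M/(mn)$. If $(1+\gamma)F(z)\ge1$, the ratio at $z$ is at most $(1+\gamma)^{n-1}\le e^{2M/m}$. Otherwise choose $x$ with $F(x)=(1+\gamma)F(z)$. Then
$$x-z\ge\frac{\gamma F(z)}{M},\qquad A(z)\le\Gamma\int_0^zF^{n-1}\le\frac{\Gamma F(z)^n}{mn}.$$
By (2), the ratio at $z$ is at most $ne^{2M/m}+\Gamma/2$. Taking the supremum gives $\Gamma\le C_0n$. The case $z=0$ follows by right-continuity. ∎

**Remark 1 (Risk aversion).** Suppose that a winner receives $V_i(v_i-b_i)$, where $V_i$ is known to him, strictly increasing and concave, with $V_i(0)=0$. For $b_i<z<v_i$, concavity gives $V_i(v_i-b_i)/V_i(v_i-z)\le(v_i-b_i)/(v_i-z)$. The proof of Lemma 1 then applies after conditioning on $V_i$ as well. All results of this section therefore hold under unknown and heterogeneous risk aversion.

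**Remark 2 (Counterfactuals).** Under dominant-strategy play, revenue and surplus depend on $F$ and not on information about rivals. Theorem 3 therefore identifies them for second-price auctions with any reserve price and any number of bidders.

## 4 Sharp Identified Sets

To show that an identified set is large, we must construct equilibria. We use equilibria in which the highest-value bidder knows that he will win but is uncertain about the runner-up's bid. The idea comes from the maximum-revenue construction of Bergemann, Brooks and Morris (2017). Randomizing just below the price to avoid ties is as in Blume (2003).

**Lemma 5.** *Let $F$ be continuous, and write $w=v_{(1)}$ and $v=v_{(2)}$. Draw $(p,y)$ conditionally on $(w,v)$, with $v\le p<w$ and $0\le y<p$. Put $s=w-p$, and suppose that*
$$\Pr[y\le p-t\mid w,p]\le\frac{s}{s+t}\qquad\text{for all }t>0.\tag{7}$$
*Let the highest-value bidder bid $p$, the second-highest bid $y$, and the others bid zero. This is a BCE. If $y\le v$, nobody bids above his value.*

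*Proof.* Tell each bidder his value, his bid and whether his value is the highest. A bidder whose value is not the highest earns zero. He cannot earn more, since winning would cost at least $p\ge v$. The remaining bidder earns $s$ and gains nothing from a higher bid. A bid of $p-t$ earns him at most $(s+t)\Pr[y\le p-t\mid w,p]\le s$. The bids thus form a Bayes-Nash equilibrium. ∎

### 4.1 Winning Bids

Let $H_n=G_n^n$ be a continuous distribution function with $H_n(0)=0$. Let $\mathcal I_n(x)$ be the set of numbers $F(x)$, over all $F$ that have an $n$-bidder BCE with winning-bid distribution $H_n$. We impose no regularity on $F$. As in STZ, a bidder who is sure to lose may bid above his value.

Call the sequence $(H_n)$ *regular at $x>0$* if there are positive constants $c,\kappa,\kappa',\rho$ such that, for all large $n$:

- $c\le G_n(x)\le1-c$;
- $G_n(z-t)\le e^{-\kappa t}G_n(z)$ for $0\le t\le z\le x$;
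- $|\log G_n(z)-\log G_n(x)|\le\kappa'|z-x|$ for $|z-x|\le\rho$.

These conditions concern observables only. The sequence in the Example is regular at every $x\in(0,1)$.

**Theorem 6.** *(a) For every $n$ and every $x$ with $0<H_n(x)<1$,*
$$\big[\varphi_n^{-1}(H_n(x)),\,G_n(x)\big)\;\subseteq\;\mathcal I_n(x)\;\subseteq\;[0,G_n(x)].$$
*(b) If $(H_n)$ is regular at $x$, then*
$$\inf\mathcal I_n(x)=\varphi_n^{-1}(H_n(x))-o(1/n).$$
*In that case, writing $G=G_n(x)$, the diameter of $\mathcal I_n(x)$ is*
$$\frac Gn\log\frac{n(1-G)}{G}+o(1/n).$$

The endpoints of the first interval in (a) are the bounds implied by $v_{(2)}\le p\le v_{(1)}$. The lower one is not valid at every $n$. In the Example with $n=2$, it would give $F(1/2)=1$.

*Proof.* (a) The second inclusion follows from (2). For the first, take i.i.d. uniform variables $U_1,\dots,U_n$ and $\varepsilon\in(0,1]$. Let $\Psi_\varepsilon$ be the distribution function of
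$$P=(1-\varepsilon)U_{(1)}+\varepsilon U_{(2)}.$$
It is continuous and strictly increasing on $[0,1]$. Define $F=\Psi_\varepsilon^{-1}\circ H_n$. This is a continuous distribution function with $F(0)=0$, so its quantile function $Q$ is positive and strictly increasing on $(0,1)$.

Set $v_i=Q(U_i)$ and $p=Q(P)$. Then $v\le p<w$, and $p$ has distribution $H_n$. Let $y=p-U\min(s,p)$ for an independent uniform $U$. Condition (7) holds because $(1-t/s)_+\le s/(s+t)$. Hence $\Psi_\varepsilon^{-1}(H_n(x))\in\mathcal I_n(x)$. This number is continuous in $\varepsilon$, equals $\varphi_n^{-1}(H_n(x))$ at $\varepsilon=1$, and tends to $G_n(x)$ as $\varepsilon\to0$.

(b) Write $H=H_n$. Take any $F$ and any BCE that generate $H$, and put $u=F(x)$. We need only consider the case $\varphi_n(u)\le H(x)$. All estimates below are uniform over such $F$ and BCE.

Fix $\lambda>0$, and set $z=x-\lambda/n$ and $t=\log n/n$. Regularity gives
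$$A(z)\le\frac{H(x)}{\kappa n},\qquad \mathbb E(z-p)_+^2\le\frac{2H(x)}{(\kappa n)^2},\qquad H(z)\ge e^{-\kappa'\lambda}H(x).\tag{8}$$
Applying (6) at $nx/(n+1)$ gives $u\ge G-O(t)$. Applying it at $x+t$ gives $F(x+t)\le G+O(t)$. Therefore, for large $n$,
$$c/2\le u\le1-c,\qquad d:=F(x+t)-u=O(t).$$

*Step 1: winners at low prices rarely have values below $x+t$.* Let $B=\{p\le z,\ v_W\le x+t\}$. We claim that $\Pr[B]=o(H(x))$. Fix a positive integer $k$. The event $B$ is covered by three events.

1. We have $p\le z$ and $L_{x+t}\ge1$. By (1) and (8), this has probability at most $H(x)/(\kappa\log n)$.
2. We have $p\le z$ and $L_x\ge k$. By (1) and (8), this has probability at most $H(x)/(\kappa k\lambda)$.
3. No value exceeds $x+t$, and at most $k$ values exceed $x$. By independence, this has probability
$$\sum_{j\le k}\binom nj d^ju^{n-j}\le u^n\Big(1+\frac{nd}{u}\Big)^k=O\Big(\frac{(\log n)^k}{n}\Big)H(x),$$
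where we used $cn\,u^n\le\varphi_n(u)\le H(x)$.

So $\limsup\Pr[B]/H(x)\le1/(\kappa k\lambda)$ for every $k$, which proves the claim.

*Step 2: losers at low prices rarely have values above $x$.* Use the first inequality in (1), and split the expectation at $v_W=x+t$:
$$H(z)-\varphi_n(u)\le\mathbb E[L_x;\,p\le z]\le\frac{A(z)}{t}+\frac n\lambda\,\mathbb E[(z-p)_+;B].$$
By (8) and the Cauchy–Schwarz inequality, the right side is at most
$$\frac{H(x)}{\kappa\log n}+\frac{\sqrt{2H(x)\Pr[B]}}{\kappa\lambda}=o(H(x)).$$
Thus $\liminf\varphi_n(u)/H(x)\ge e^{-\kappa'\lambda}$. Since $\lambda$ is arbitrary, $\varphi_n(u)/H(x)\to1$.

*Step 3: inversion.* Let $u_*=\varphi_n^{-1}(H(x))$, so that $u\le u_*\le G\le1-c$. For $0<r\le1-c$,
$$(\log\varphi_n)'(r)\ge(n-1)(1-r)/r\ge c(n-1).$$
Step 2 therefore gives $u_*-u=o(1/n)$. Together with (a), this determines the infimum. The formula for the diameter follows from
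$$G/u_*=\big(1+n(1-u_*)/u_*\big)^{1/n}$$
and $G-u_*=O(\log n/n)$, which holds by (5). ∎

### 4.2 All Bids

One might hope that losing bids, comparisons across sizes, or a ban on overbidding would remove this ambiguity. The next theorem shows that, in the worst case, they do not change its leading term.

**Theorem 7.** *Let $F_0$ have a density that is continuous and positive on a neighborhood of $I=[\underline a,\bar a]\subset(0,\infty)$. Let $\psi$ be continuously differentiable, with values in $[0,1]$ and support in the interior of $I$. Fix $\eta\in(0,1)$.*

*For every sufficiently small $\delta>0$, the function $F_1=F_0-\delta\psi$ is a distribution function with the following property. For every $n\ge2$, there are BCE for $F_0$ and $F_1$, in which nobody bids above his value, whose distributions of bid vectors are*

*(i) identical, if $n\le(1-\eta)F_0(\underline a)\,\delta^{-1}\log(1/\delta)$;*

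*(ii) within $nF_0(\bar a)^{n-1}$ in total variation, otherwise.*

*For $n=2$, these bid distributions are absolutely continuous.*

The proof is in the Appendix. We start with the price equal to the second-highest value. Under $F_0$ we then raise some prices slightly, so that the two price distributions agree. The winner accepts the increase because he cannot tell whether it has occurred. Finally, we choose the runner-up's bid so that it does not reveal which model generated the data.

**Corollary 8.** *(a) A set of sizes identifies the IPV model if and only if it is unbounded.*

*(b) Let $D_n$ be the supremum of $\|F_0-F_1\|_\infty$ over pairs in $\mathcal F$ that are observationally equivalent on $\{2,\dots,n\}$. Then*
$$D_n=(1+o(1))\frac{\log n}{n}.$$

*Both statements hold whether or not overbidding is allowed, and whether all bids or only winning bids are observed.*

*Proof.* Part (a) follows from Theorem 3, and from Theorem 7(i) with $\delta$ small.

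For (b), Lemma 4 and (5) place both distributions between $H_n^{1/n}-(1+\log(C_0n))/(n-1)$ and $H_n^{1/n}$. This gives the upper bound.

For the lower bound, let $F_0$ be uniform, $\max\psi=1$, $\eta<1/2$ and $\delta=(1-2\eta)\underline a\log n/n$. For large $n$, we have $F_1\in\mathcal F$, and Theorem 7(i) covers every size up to $n$. Now let $\eta\downarrow0$ and $\underline a\uparrow1$. ∎

## 5 Inference

### 5.1 Finite Sample Confidence Bands

Suppose that we observe $N$ independent winning bids from auctions of size $n$. Let $\hat H$ be their empirical distribution function, and let $\hat A(z)=\int_0^z\hat H$.

**Corollary 9.** *Let $\epsilon=\sqrt{\log(2/\alpha)/(2N)}$. In the IPV model, with probability at least $1-\alpha$, for all $x>0$,*
$$\varphi_n^{-1}\Big(\sup_{0\le z<x}\Big[\hat H(z)-\frac{\hat A(z)+\epsilon x}{x-z}\Big]_+\Big)\le F(x)\le\big(\hat H(x)+\epsilon\big)^{1/n}.$$

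*Proof.* The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $\Pr[\|\hat H-H\|_\infty>\epsilon]\le2e^{-2N\epsilon^2}$. Outside this event, $|\hat A(z)-A(z)|\le\epsilon z$. Substitute into (4). ∎

The band requires neither a grid of bids nor a bandwidth.

### 5.2 The Minimax Estimation Error

Large auctions give narrow identified sets but rarely produce low prices. The best rate of estimation balances these two effects.

A *procedure* runs $N$ auctions. It chooses the size of each, possibly using earlier observations, sees all bids, and returns a function $\hat F$. An *environment* consists of $F\in\mathcal F$ and one BCE for each size. Each auction is a fresh draw from the BCE for its size. Define
$$R_N=\inf_{\text{procedures}}\ \sup_{\text{environments}}\ \mathbb E\|\hat F-F\|_\infty .$$

**Theorem 10.** *As $N\to\infty$,*
$$R_N=(1+o(1))\,\frac{\log\log N}{2e\log N}.$$
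*The upper bound is attained using only winning bids, with nonadaptive sizes at most $\lceil3\log N\rceil$. The lower bound holds even if overbidding is excluded.*

*Proof.* Write $\ell=\log N$ and $r_N=\log\ell/(e\ell)$.

*Upper bound.* Let $\bar n=\lceil3\ell\rceil$. Run $N'=\lfloor N/\bar n\rfloor$ auctions at each size $2,\dots,\bar n$, and put $\tau=\ell^2/N'$. Define
$$\bar F(z)=\min\Big\{1,\ \min_{2\le n\le\bar n}\big(4\hat H_n(z)+\tau\big)^{1/n}\Big\},\qquad\hat F=\bar F-\frac{r_N}{2}.$$

By the quantile transformation, we may write $\hat H_n=\hat U_n\circ H_n$, where $\hat U_n$ is the empirical distribution function of $N'$ uniform variables. At each point $t=2^j\tau\le1$ with $j\ge0$, Chernoff's bound gives $t/2\le\hat U_n(t)\le2t$, except with probability at most $2e^{-\ell^2/8}$. There are $O(\ell^2)$ pairs $(n,j)$, so all these inequalities hold with probability $1-o(r_N)$.

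On that event, monotonicity gives $t/4\le\hat U_n(t)\le4t$ for $t\ge\tau$, and $\hat U_n(t)\le2\tau$ for $t<\tau$. Hence
$$H_n\le4\hat H_n+\tau\le16H_n+9\tau .\tag{9}$$
In particular, $\bar F\ge F$.

For the reverse inequality, fix $z$ and set
$$u=\max\{F(z),1/\ell\},\qquad n=\min\Big\{\bar n,\ \Big\lfloor\frac{\log(1/\tau)}{\log(1/u)}\Big\rfloor\Big\},$$
with $n=\bar n$ if $u=1$. Then $u^n\ge\tau$. Since $\log(1/\tau)\sim\ell$, we have $n\to\infty$ and
$$\frac1n\le(1+o(1))\,\frac{\max\{1/3,\log(1/u)\}}{\ell},$$
both uniformly in $z$.

By (9) and Lemma 4, $\bar F(z)\le u(C\ell/u)^{1/n}$, where $C$ depends only on $m$ and $M$. Since $n^{-1}\log(C\ell/u)\to0$ uniformly,
$$\bar F(z)-u\le(1+o(1))\,\frac{u\max\{1/3,\log(1/u)\}\,\big(\log\ell+\log(C/u)\big)}{\ell}.$$
On $(0,1]$, the function $u\max\{1/3,\log(1/u)\}$ is at most $1/e$, and its product with $\log(C/u)$ is bounded. Also $u-F(z)\le1/\ell=o(r_N)$. Therefore
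$$0\le\bar F-F\le(1+o(1))\,r_N .$$
Outside the event above, the error is bounded. It follows that $\mathbb E\|\hat F-F\|_\infty\le(1+o(1))r_N/2$.

*Lower bound.* Apply Theorem 7 with $F_0$ uniform, $0<\underline a<1/e<\bar a<1$, $\max\psi=1$, $\eta<1/3$, and
$$\delta=(1-3\eta)\,\underline a\,\log(1/\bar a)\,\frac{\log\ell}{\ell}.$$
For large $N$, we have $F_1\in\mathcal F$, and case (i) covers every $n\le(1+\eta)\ell/\log(1/\bar a)$. At every larger size, the total variation distance is at most
$$n\bar a^{\,n-1}=O(\ell N^{-1-\eta}),$$
uniformly in $n$.

Run any procedure in the two environments, coupling the observations one auction at a time. As long as the histories agree, the procedure chooses the same size in both. Thus the complete histories agree with probability $1-o(1)$. When they agree, the two estimation errors sum to at least $\delta$. Hence $R_N\ge(1-o(1))\delta/2$. Let $\eta\downarrow0$ and $\underline a,\bar a\to1/e$. ∎

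**Remark 3 (Smoothness).** We may take $\psi$ infinitely differentiable. The alternative $F_1$ then converges to the uniform distribution in every $C^k$ norm. So Corollary 8(b) and Theorem 10 hold, with the same constants, on the intersection of $\mathcal F$ with any $C^k$ neighborhood of the uniform distribution. No finite order of smoothness improves the rate.

## 6 Correlated and Common Value Auctions

### 6.1 Unobserved Heterogeneity

Correlation in bids may come from values or from information. In the additive version of the heterogeneity model of Krasnokutskaya (2011), competition separates the two.

**Theorem 11.** *Let $v_i=\xi+e_i$, where $\xi\ge0$ is independent of the i.i.d. variables $e_i$. Suppose that the distribution $F$ of $e_i$ has bounded support with minimum zero, and that neither distribution depends on $n$. Bidders know their own values and may have any further information. Then winning bids from an unbounded set of sizes identify both $F$ and the distribution of $\xi$.*

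*Proof.* Let $\xi_0$ be the minimum of the support of $\xi$, and let $\bar e$ be the maximum of the support of $F$. For $\varepsilon>0$, Theorem 2 gives
$$\Pr[\xi\le\xi_0+\varepsilon]\,F(z-\xi_0-\varepsilon)^n\le H_n(z)\le\Big(\frac{z+\varepsilon}{\varepsilon}\Big)^2nF(z-\xi_0+\varepsilon)^{n-1}.$$
So $H_n(z)^{1/n}\to F(z-\xi_0)$ at continuity points. This identifies $\xi_0$, $F$ and $\bar e$.

Next, for $z<x$ and a positive integer $k$, Lemma 1 gives
$$\Pr[p\le z,\ \xi+\bar e>x]\le\frac{z}{k(x-z)}+\Pr[\text{at most $k$ values exceed }x,\ \xi+\bar e>x].$$
The last probability tends to zero by conditional independence and dominated convergence. Letting $k\to\infty$ and then $x\downarrow z$ gives $\limsup H_n(z)\le\Pr[\xi+\bar e\le z]$. The reverse inequality holds at every $n$, because $p\le\xi+\bar e$. Thus $\lim H_n$ identifies the distribution of $\xi$. ∎

### 6.2 Common Values

Now let every bidder have the same value $\theta\in[0,1]$. Without some minimal information, the distribution of $\theta$ cannot be identified, since bidders might know only its mean. The next result adapts the information aggregation argument of Wilson (1977) and Milgrom (1979) to arbitrary additional information.

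**Theorem 12.** *Suppose that each bidder observes at least a signal $t_i$. The signals are i.i.d. given $\theta$, and the distribution of $(\theta,t_i)$ does not depend on $n$. Suppose also that, for all $0<z<x\le1$ and $\varepsilon>0$, some set $E$ of signals satisfies*
$$q:=\inf_{\theta\ge x}\Pr[t_i\in E\mid\theta]>0,\qquad\sup_{\theta<z}\Pr[t_i\in E\mid\theta]\le\varepsilon q .$$
*Then $\mathbb E|p-\theta|\to0$ as $n\to\infty$, under any additional information and any equilibria. Hence winning bids from an unbounded set of sizes identify the distribution of $\theta$.*

The condition holds, for example, when $t_i$ is $\theta$ plus Gaussian noise. The analyst need not know the signal distribution.

*Proof.* Fix a sequence of equilibria, and take $z$ outside the countable set of atoms of their bid distributions. Let bidder $i$ deviate to $z$ when $t_i\in E$ and $b_i<z$. He then wins exactly when $p<z$, up to a null event.

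Let $K$ be the number of signals in $E$. The sum of the equilibrium payoffs forgone in these deviations is at most one. Summing the incentive constraints therefore gives
$$\mathbb E[K(\theta-z);\,p<z]\le1.$$
Divide by $n$ and use $\mathbb E\big|K/n-\Pr[t_i\in E\mid\theta]\big|\le n^{-1/2}$. We obtain
$$(x-z)\limsup_n\Pr[\theta\ge x,\ p<z]\le\varepsilon .$$
Since $\varepsilon$ is arbitrary, a finite grid of pairs $(z,x)$ shows that $(\theta-p)_+\to0$ in probability, and hence in mean.

Every bidder can secure a nonnegative payoff, so $\mathbb Ep\le\mathbb E\theta$. Therefore $\mathbb E|p-\theta|\le2\,\mathbb E(\theta-p)_+\to0$. ∎

## 7 Conclusion

In the symmetric IPV model, unbounded exogenous variation in competition can replace assumptions on what bidders know about their rivals. The cost is statistical. On the class $\mathcal F$, the worst-case identified set shrinks like $\log n/n$, and the minimax error shrinks like $\log\log N/(2e\log N)$.

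Two questions remain open. We have not found the exact lower endpoint of $\mathcal I_n(x)$ at a fixed $n$. Also, our lower bounds with all bids observed are worst-case results, so particular data, such as independent bids, may identify $F$ more tightly.

## Appendix: Proof of Theorem 7

The hypotheses imply $0<F_0(\underline a)<F_0(\bar a)<1$. Let $f_j$ be the density of $F_j$, and let $\mu=\frac12\min_If_0$. For small $\delta$, we have $f_1=f_0-\delta\psi'\ge\mu$ on $I$, so $F_1$ is a distribution function. Put $\Delta=8\delta/\mu$.

In model $j\in\{0,1\}$, the pair $(v,w)=(v_{(2)},v_{(1)})$ has density $k_j(v)f_j(w)$ on $v<w$, where
$$k_j=n(n-1)F_j^{\,n-2}f_j .$$
The density of $v$ is $h_j=k_j(1-F_j)$, and its distribution function is $\Phi_j=\varphi_n\circ F_j$. We have $h_0=h_1$ outside $I$, and $\Phi_0=\Phi_1$ outside the support of $\psi$.

Steps 1–5 treat case (i).

**Step 1: three estimates.** For small $\delta$, the following hold for all $v\in I$, both $j$, and all $n$ in case (i):
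$$h_j(v)\ge\tfrac34h_1(v),\tag{10}$$
$$k_j(v)\,[F_j(v+3\Delta)-F_j(v)]\le\tfrac14h_1(v),\tag{11}$$
$$0\le\Phi_j(v)-\Phi_1(v)\le\tfrac14\,[\Phi_1(v+\Delta)-\Phi_1(v)].\tag{12}$$

For (10), note that $F_0\ge F_1$, while $f_0/f_1$ and $(1-F_0)/(1-F_1)$ tend to one uniformly on $I$.

For (11), we have $F_1\ge F_0(\underline a)$ on $I$, and hence
$$(F_0/F_1)^{n-2}\le\exp\big(n\delta/F_0(\underline a)\big)\le\delta^{-(1-\eta)}.$$
So $k_j/h_1=O(\delta^{-(1-\eta)})$. The bracket in (11) is $O(\delta)$, and the product is $O(\delta^\eta)$.

For (12), only the case $j=0$ with $v$ in the support of $\psi$ needs an argument. There, $[v,v+\Delta]\subset I$ for small $\delta$. Since $F_0(v)\le F_1(v)+\delta\le F_1(v+\Delta/8)$,
$$0\le\Phi_0(v)-\Phi_1(v)\le\int_v^{v+\Delta/8}h_1 .$$
The function $F_1^{n-2}$ is nondecreasing. The function $f_1(1-F_1)$ converges uniformly on $I$ to a positive continuous function as $\delta\to0$. Thus, for small $\delta$, we have $h_1(t')\ge h_1(t)/2$ whenever $v\le t\le t'\le v+\Delta$. Each of the last seven eighths of $[v,v+\Delta]$ therefore has at least half the mass of the first. This proves (12).

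**Step 2: prices.** On $I$, define
$$q=\tfrac14h_1,\qquad r_j=h_j-\tfrac34h_1 .$$
By (10), $r_j\ge0$. The integrals of $r_j$ and $q$ over $I$ agree. Define $T_j:I\to I$ by
$$\int_{\underline a}^{T_j(v)}q=\int_{\underline a}^{v}r_j .$$
Then $T_j$ carries the measure with density $r_j$ to the measure with density $q$. Since $\int_v^{T_j(v)}q=\Phi_j(v)-\Phi_1(v)$, (12) gives
$$v\le T_j(v)\le v+\Delta.$$

Write $S_j(v)=1-F_j(v+3\Delta)$, which is positive on $I$ for small $\delta$. By (11),
$$k_jS_j\ge h_j-\tfrac14h_1=r_j+\tfrac12h_1\quad\text{on }I.\tag{13}$$
If $v\in I$ and $w>v+3\Delta$, *mark* the auction with probability $r_j(v)/(k_j(v)S_j(v))$. This is at most one by (13). Leave all other auctions unmarked. Set $p=T_j(v)$ in marked auctions and $p=v$ in unmarked ones. In both cases $v\le p<w$.

On $I$, marked prices have density $h_1/4$ and unmarked prices have density $3h_1/4$. Outside $I$, all prices are unmarked and have density $h_1$. The joint distribution of the price and the mark is therefore the same in both models.

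**Step 3: the winner's belief about the mark.** Let $\alpha(w,p)$ be the conditional probability of a mark given $(w,p)$, and recall that $s=w-p$. A marked auction has $p\in I$ and $s>2\Delta$.

Fix $p\in I$. For $w>p+3\Delta$, the density of $(p,w)$ in unmarked auctions is
$$f_j(w)\Big(k_j(p)-\frac{r_j(p)}{S_j(p)}\Big)\ge\frac{f_j(w)h_1(p)}{2S_j(p)},$$
by (13). For $p<w\le p+3\Delta$, the density is $f_j(w)k_j(p)$, so the same lower bound holds.

In marked auctions, $(v,w)$ has density at most $r_j(v)f_j(w)/S_j(v)$, and $S_j(v)\ge S_j(T_j(v))$. After applying $T_j$, the density of $(p,w)$ in marked auctions is at most $f_j(w)h_1(p)/(4S_j(p))$. Consequently,
$$\alpha\le\tfrac13,\qquad\text{and }\alpha=0\text{ unless }s>2\Delta.\tag{14}$$

**Step 4: the runner-up's bid.** Let $U$ be an independent uniform variable. In a marked auction, set
$$y=p-\Delta(1+U).$$
In an unmarked auction, draw $s'$ from the *other* model's conditional distribution of $s$, given the price $p$ and no mark. Make this draw independently of $s$ given $p$, and set
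$$y=p-\tfrac12U\min\{s,s',p\}.$$
For small $\delta$, we have $0\le y\le v$ and $y<p$ almost surely in both cases.

Given $p$ and no mark, the pair $(s,s')$ in one model has the distribution of $(s',s)$ in the other. The minimum is symmetric, so $y$ has the same conditional distribution in both models. This is also true given $p$ and a mark. By Step 2, the distribution of $(p,y)$ is the same in both models. It is absolutely continuous, because $p$ has a density and $y$ has a conditional density given $p$.

The identities of the two highest-value bidders form a uniformly random ordered pair, independent of $(p,y)$. The bid vectors described in Lemma 5 therefore have the same distribution in both models. For $n=2$, this distribution has a density.

**Step 5: incentives.** For $t>0$,
$$\Pr[y\le p-t\mid w,p]\le\alpha\,\mathbf 1\{t\le2\Delta\}+(1-\alpha)\Big(1-\frac{2t}{s}\Big)_+ .$$
If $t\le s/2$, then by (14) the right side is at most
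$$1-\frac{2(1-\alpha)t}{s}\le1-\frac ts\le\frac{s}{s+t}.$$
If $t>s/2$, only the first term remains. By (14), it vanishes unless $t\le2\Delta<s$, and in that case it is at most $1/3<s/(s+t)$.

Thus (7) holds. Lemma 5 gives the two BCE, and nobody overbids. This proves (i).

**Step 6: large auctions.** In case (ii), mark no auctions. Set $p=v$, and use the rule for unmarked auctions in Step 4. Condition (7) holds as in Step 5, with $\alpha=0$.

The conditional distribution of $y$ given $p$ is again the same in both models. The price densities $h_0$ and $h_1$ differ only on $I$, where they have equal mass. The total variation distance between the bid distributions is therefore at most
$$\Phi_0(\bar a)\le nF_0(\bar a)^{n-1}.\qquad∎$$
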